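# Collision Avoidance with Circular Fields: A 2D Proof by a Single Monotone Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Becker, Köhler, Haddadin and Müller determined exactly when a planar point robot, driven only by the circular field force of one static point obstacle and starting within its range, collides with that obstacle. Their proof follows an auxiliary system through the quadrants of its phase plane and needs several exit-time estimates. We prove the same theorem with one function, whose time derivative is a perfect square. No quadrant analysis or exit-time estimate is required, and the argument also gives an explicit clearance that is valid for all time. In addition, we give a short proof of their robustness theorem for small planar disturbances. It retains their assumption of positive lower and upper speed bounds and removes their restriction on the gain.

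## I. Introduction

A reactive planner computes its steering command from the current state alone, so its safety has to be established from the closed-loop dynamics. Circular field (CF) planners steer with a force that resembles the Lorentz force. This force turns the robot without slowing it down, and hence no energy barrier keeps the robot away from an obstacle. Collisions can in fact occur, and the task is to identify the initial conditions that cause them.

*Related work:* CFs go back to Singh, Stephanou and Wen [2] and were developed further in [3]–[5]. The planner of [6] allows either direction of passage around an obstacle. For this planner, Becker, Köhler, Haddadin and Müller [1, Theorem 1] proved that a planar point robot under the CF force hits a point obstacle precisely when two auxiliary states start on a certain ray. They also proved robustness to small disturbances [1, Theorem 2]. The extension to manipulators in [7] refers to [1] for its guarantees, and we know of no other proof of either theorem.

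The proof of [1, Theorem 1] divides the auxiliary plane into three regions, with one lemma for each. In the critical region, it treats the exit time in four cases, which depend on the side of the ray and on the gain. Two of these cases rely on a further lemma. The distance to the obstacle is then bounded separately on each side of the ray.

*Contribution:* We replace this analysis by the identity in Lemma 1. It provides a function that never decreases, vanishes exactly on the ray, and is at most a constant times the squared obstacle distance. The theorem follows directly, together with a clearance bound for the whole trajectory (Section III). Section IV, which is not needed for the main theorem, treats small disturbances under speed bounds.

The auxiliary states, their dynamics, the ray and the offset $\epsilon$ with its differential equation are due to [1]. So is the observation that the ray is traversed at a constant rate. All of these facts are derived again below. Certifying safety by a monotone function is the barrier certificate method [8]. Our additions are the function (5), the identity (7) and the lower bound on $\dot Q$ in (9).

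*Notation:* Vectors in $\mathbb R^3$ are bold, and $\|\cdot\|$ is the Euclidean norm. The plane of motion is $\mathbb R^2\times\{0\}$.

## II. Circular Field Force

The robot is a unit point mass at the position $\mathbf x$ in the plane, and the obstacle is fixed at the origin. We write
$$\rho=\|\mathbf x\|,\qquad v=\|\dot{\mathbf x}\|.$$
The parameters are a gain $k>0$, a range $d_{\max}>0$, and a vector $\mathbf b=\pm(0,0,1)^T$ that selects the direction of passage. For $\rho\le d_{\max}$, the force studied in [1] is
$$
\mathbf F_{\rm CF}
=\frac{k}{\rho^2v^2}\,\dot{\mathbf x}\times\big((\mathbf x\times\mathbf b)\times\dot{\mathbf x}\big)
=\frac{k\,(\mathbf x\cdot\dot{\mathbf x})}{\rho^2v^2}\,\dot{\mathbf x}\times\mathbf b, \tag{1}
$$
where the second form uses $\mathbf b\cdot\dot{\mathbf x}=0$. For $\rho>d_{\max}$, the force is zero.

## III. Collision Avoidance Proof

### A. Preliminaries and Assumptions

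Consider $\ddot{\mathbf x}=\mathbf F_{\rm CF}$ with $v(0)>0$ and $0<\rho(0)\le d_{\max}$. Starting points out of range are covered in Remark 1. A *collision* means that $\rho(t)\to0$ in finite time.

The force is orthogonal to $\dot{\mathbf x}$, so $v$ is constant. Therefore, a solution can be continued as long as $\rho$ stays bounded away from zero. Outside the disc $\rho\le d_{\max}$ the robot moves on a straight line, so it never returns after leaving. It thus suffices to study the motion while (1) is active.

### B. Auxiliary Dynamics

Define
$$
R=\mathbf x\cdot\dot{\mathbf x},\qquad
S=(\mathbf x\times\dot{\mathbf x})\cdot\mathbf b,\qquad
c=\frac{k}{v^2},\qquad
\kappa=\sqrt{1+c^2},\qquad
\epsilon=S+cR .
$$
Then $R^2+S^2=v^2\rho^2$. We insert (1) into $\dot R=v^2+\mathbf x\cdot\ddot{\mathbf x}$ and $\dot S=\mathbf x\cdot(\ddot{\mathbf x}\times\mathbf b)$. Since $\mathbf x\cdot(\dot{\mathbf x}\times\mathbf b)=S$ and $(\dot{\mathbf x}\times\mathbf b)\times\mathbf b=-\dot{\mathbf x}$, this gives
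$$
\dot\rho=\frac R\rho,\qquad
\dot R=v^2+\frac{cRS}{\rho^2},\qquad
\dot S=-\frac{cR^2}{\rho^2}. \tag{2}
$$
With $\rho^2=(R^2+S^2)/v^2$, the last two equations form a smooth autonomous system on $\mathbb R^2\setminus\{0\}$.

The *collision ray* consists of the positive multiples of $(-1,c)$. Let $\delta\in[0,\pi]$ be the angle between $(R,S)$ and $(-1,c)$. These vectors have lengths $v\rho$ and $\kappa$, so
$$
R-cS=-\kappa v\rho\cos\delta . \tag{3}
$$
Moreover,
$$
\delta=0\quad\Longleftrightarrow\quad R<0,\ \ S>0,\ \ \epsilon=0. \tag{4}
$$

### C. Collision Avoidance with a Point Obstacle

The proof rests on the function
$$
H=\kappa v\rho^2+\rho\,(R-cS). \tag{5}
$$
By (3), it can also be written as
$$
H=2\kappa v\,\rho^2\sin^2(\delta/2). \tag{6}
$$

**Lemma 1.** *Along every solution of (2),*
$$
\dot H=\frac{(v\rho+\kappa R)^2}{\rho}\ \ge\ 0. \tag{7}
$$

*Proof.* The quantities $v$, $c$ and $\kappa$ are constant. Hence (2) yields
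$$
\dot H=2\kappa vR+\frac{R^2-cRS}{\rho}+\Big(v^2\rho+\frac{cRS+c^2R^2}{\rho}\Big)
=v^2\rho+2\kappa vR+\frac{\kappa^2R^2}{\rho}. \qquad\blacksquare
$$

The following statement is [1, Theorem 1], supplemented by the collision time and the clearance (8).

**Theorem 1.** *Consider the planar dynamics $\ddot{\mathbf x}=\mathbf F_{\rm CF}$ with one static point obstacle, any $k>0$ and either sign of $\mathbf b$. Let $v(0)>0$ and $0<\rho(0)\le d_{\max}$. The robot collides if and only if*
$$R(0)<0,\qquad S(0)>0,\qquad \epsilon(0)=0 .$$
*These initial conditions form a set of measure zero, and for them the collision time is $T=\kappa\rho(0)/v$. For all others,*
$$
\rho(t)\ \ge\ \rho(0)\sin\frac{\delta(0)}2\ >\ 0\qquad\text{for all } t\ge0. \tag{8}
$$

*Proof.* By (4), the stated condition is $\delta(0)=0$.

Suppose that $\delta(0)>0$. By (6) and (7), $\rho\sin(\delta/2)$ is nondecreasing while the robot is in range. This quantity is at most $\rho$, which proves (8) and excludes a collision.

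Suppose that $\delta(0)=0$. On the ray we have $(R,S)=(v\rho/\kappa)(-1,c)$, so (2) gives the constant vector $(\dot R,\dot S)=-(v/\kappa)^2(-1,c)$. By uniqueness, the solution is
$$(R(t),S(t))=(1-t/T)\,(R(0),S(0)).$$
Hence $\rho(t)=(1-t/T)\rho(0)$, and the robot collides at time $T$.

Finally, for fixed $\mathbf x$, the map $\dot{\mathbf x}\mapsto(R,S)$ is $\rho$ times a linear isometry. For each position and speed, exactly one heading therefore has $\delta=0$. By Fubini's theorem, these initial conditions have measure zero. $\blacksquare$

The last step also shows that $\delta$ is the angle between the actual heading and the unique colliding heading.

**Remark 1.** The assumption $\rho(0)\le d_{\max}$ is implicit in [1], where (2) is used from $t=0$. For a start out of range, the criterion must be applied at the moment of entry, if there is one. Until then the motion is straight and $S$ is constant. The robot enters on the ray exactly when
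$$R(0)<0,\qquad S(0)=c\,v\,d_{\max}/\kappa .$$
Such a line does enter the disc, because its distance from the origin is $S(0)/v<d_{\max}$. Again one heading collides for each position and speed, so the measure-zero statement holds for arbitrary starting distances.

## IV. Collision Avoidance under Disturbances

We now consider $\ddot{\mathbf x}=\mathbf F_{\rm CF}+\mathbf z$, where $\mathbf z(t)$ is measurable, lies in the plane and satisfies $\|\mathbf z\|\le z_{\max}$. As in [1], we assume that
$$0<v_{\min}\le v(t)\le v_{\max}$$
along the solution. The quantities $c$ and $\kappa$ now vary with $v$. They are bounded by $c_{\max}=k/v_{\min}^2$ and $\kappa_{\max}=(1+c_{\max}^2)^{1/2}$. Differential relations are understood to hold almost everywhere.

A disturbance can only do harm if it acts for long enough. To bound the duration of the encounter, we use the factor
$$Q=R-cS$$
from (5). It satisfies $Q^2+\epsilon^2=\kappa^2v^2\rho^2$, and without disturbances it increases at a uniform rate for every gain.

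**Lemma 2.** *For $0<\rho\le d_{\max}$,*
$$
\dot Q=v^2+\frac{cR\,\epsilon}{\rho^2}+e_1\ \ge\ \frac34v^2+e_1,
\qquad
\dot\epsilon=\frac{cS}{\rho^2}\,\epsilon+e_2, \tag{9}
$$
*where $e=(e_1,e_2)$ is linear in $\mathbf z$ and $\|e\|\le3\kappa\rho\|\mathbf z\|$.*

The proof is given in Appendix A.

**Theorem 2.** *Under the assumptions of this section, let $\rho(0)\le d_{\max}$, $R(0)<0$, $S(0)>0$, $\epsilon(0)\ne0$ and*
$$
z_{\max}\le\frac{v_{\min}^2\,|\epsilon(0)|}{12\,\kappa_{\max}^2\,v_{\max}\,\rho(0)^2}. \tag{10}
$$
*Then there is a finite $\tau>0$ with $R(\tau)=0$ or $S(\tau)=0$ such that, for all $t\in[0,\tau]$,*
$$
|\epsilon(t)|\ge\frac{|\epsilon(0)|}{2},\qquad
\rho(t)\ge\frac{|\epsilon(0)|}{2v_{\max}\max(c_{\max},1)}. \tag{11}
$$

The proof is given in Appendix B. These are the conclusions of [1, Theorem 2], which asserts them for some $z_{\max}>0$ under an additional gain condition. With $c_{\min}=k/v_{\max}^2$, that condition is $c_{\max}<c_{\min}+1/c_{\min}$ if $c_{\min}\ge1$, and $c_{\max}<2$ otherwise. It is not needed here.

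Theorem 2 stops at the boundary of one quadrant, and [1] uses separate lemmas for the others. Lemmas 1 and 2 together cover an entire passage from any initial condition off the ray.

**Proposition 1.** *Under the assumptions of this section, let $0<\rho(0)\le r\le d_{\max}$ and $D_0=\rho(0)\sin(\delta(0)/2)>0$. Suppose that*
$$
z_{\max}\le\frac{v_{\min}^2\,D_0}{12\,\kappa_{\max}\,r^2}. \tag{12}
$$
*Then the robot first leaves the disc $\rho\le r$ no later than at time $4\kappa_{\max}r/v_{\min}$, and $\rho(t)\ge D_0/2$ until it does.*

The proof is given in Appendix C.

## V. Conclusion

For a planar point robot under the CF force of one static point obstacle, the quantity $\rho\sin(\delta/2)$ cannot decrease within the range of the force. Together with the explicit motion along the ray, this gives the exact collision criterion of [1] and a clearance for all time. Under speed bounds, the growth of $Q$ extends the guarantee to small disturbances for every gain. Multiple obstacles, point clouds and goal convergence, which are also discussed in [1], are not treated here.

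## Appendix

### A. Proof of Lemma 2

The disturbance adds $a_1=\mathbf x\cdot\mathbf z$ to $\dot R$ and $a_2=(\mathbf x\times\mathbf z)\cdot\mathbf b$ to $\dot S$ in (2), where $\|(a_1,a_2)\|=\rho\|\mathbf z\|$. It also gives $\dot c=-2c\,(\dot{\mathbf x}\cdot\mathbf z)/v^2$. Differentiating $Q$ and $\epsilon$ and using $v^2\rho^2=R^2+S^2$, we obtain the equalities in (9) with
$$
e=(a_1-ca_2,\ a_2+ca_1)+\dot c\,(-S,R).
$$
The first vector has norm $\kappa\rho\|\mathbf z\|$, and the second has norm at most $2c\rho\|\mathbf z\|$. Since $c<\kappa$, the bound on $\|e\|$ follows. The inequality in (9) holds because
$$
cR\,\epsilon=\Big(cR+\frac S2\Big)^2-\frac{S^2}{4}\ \ge\ -\frac{v^2\rho^2}{4}. \qquad\blacksquare
$$

### B. Proof of Theorem 2

Put $L=\kappa_{\max}v_{\max}\rho(0)$, so that $|Q(0)|\le L$ and $|\epsilon(0)|\le L$. Let $[0,\tau)$ be the maximal interval on which the solution exists and $R<0<S$. On this interval $\rho\le\rho(0)$, so Lemma 2 and (10) give
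$$
\|e\|\le\eta:=\frac{v_{\min}^2|\epsilon(0)|}{4L}\le\frac{v_{\min}^2}{4}.
$$
By (9) and $S>0$,
$$
\dot Q\ge\frac{v_{\min}^2}{2},\qquad \frac{d}{dt}|\epsilon|\ge-\eta .
$$
Since $Q<0$ on $[0,\tau)$, the first inequality gives $\tau\le2L/v_{\min}^2$. The second then gives $|\epsilon(t)|\ge|\epsilon(0)|-\eta\tau\ge|\epsilon(0)|/2$. As $S$ and $cR$ have opposite signs,
$$|\epsilon|\le\max(S,c|R|)\le\max(1,c_{\max})\,v_{\max}\,\rho .$$
This proves (11) on $[0,\tau)$. In particular, $\rho$ stays away from zero, so the solution continues past $\tau$ and (11) also holds at $\tau$. By maximality, $R(\tau)=0$ or $S(\tau)=0$. $\blacksquare$

### C. Proof of Proposition 1

Write $(Q,\epsilon)=\kappa v\rho\,(-\cos\alpha,\sin\alpha)$ with a continuous angle $\alpha$. By (3), $\cos\alpha=\cos\delta$. Set
$$
D=\rho\,|\sin(\alpha/2)|=\rho\sin(\delta/2),\qquad
q=-\rho\cos\alpha=\frac{Q}{\kappa v}.
$$
Consider the maximal time interval, starting at $0$, on which $\rho\le r$ and $D>0$. There, $D$ and $q$ are smooth functions of the state. Each of their time derivatives is the sum of its value for $\mathbf z=0$ and a term linear in $\mathbf z$.

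For $\mathbf z=0$, the product $\kappa v$ is constant, so Lemmas 1 and 2 give $\dot D\ge0$ and $\dot q\ge3v/(4\kappa)$. The disturbance does not enter $\dot\rho$, and it changes $\dot\alpha$ by at most $\|e\|/(\kappa v\rho)\le3z_{\max}/v_{\min}$.

Let $\mu=v_{\min}/\kappa_{\max}$ and $\gamma=3rz_{\max}/v_{\min}$. By (12), $\gamma\le\mu D_0/(4r)\le\mu/4$. Consequently,
$$
\dot q\ge\frac{3\mu}{4}-\gamma\ge\frac\mu2,\qquad
\dot D\ge-\frac\gamma2\ge-\frac{\mu D_0}{8r}.
$$
Since $|q|\le r$, the interval has length at most $4r/\mu$. Hence $\rho\ge D\ge D_0/2$ throughout, and the interval can end only by the robot leaving the disc. $\blacksquare$
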